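\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}{Definition}[section]

\title{A Note on Majorization with Prescribed Pairs of Components}
\author{Claude}
\date{Autonomous unpublished manuscript}

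\begin{document}
\maketitle

\begin{abstract}
Majorization between two nonnegative, nonincreasing vectors of length $n$ can be witnessed by at most $n-1$ classical $\bT$-transforms, or by at most $n-1$ of the triangular transforms of Bruno and Vaccaro. We ask how many transforms are needed if the pairs of components on which they act are fixed in advance, and only their coefficients may depend on the two vectors. For triangular transforms the answer is still $n-1$. For $\bT$-transforms, with identities and swaps allowed, we prove that it is $\Theta(n\log\log n)$. This improves the bound $O(n\log n)$ given by sorting networks, and it is attained in $O(\log n)$ parallel rounds. If each step must be of both kinds, the answer is $\Theta(n\log n)$. As an application, $\Theta(n\log\log n)$ rotations in prescribed coordinate planes are necessary and sufficient in the Schur--Horn theorem, when the spectrum and the diagonal are listed in nonincreasing order.
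\end{abstract}

\section{Introduction}

Since its origins in the study of income inequality, majorization has been described through transfers between two components of a vector \cite{MOA}. The classical transfers are the $\bT$-transforms. Bruno and Vaccaro \cite{BV} gave a parallel description, for nonincreasing vectors, in terms of lower triangular $\bA$-transforms and upper triangular $\bB$-transforms. In all three descriptions $n-1$ transforms suffice, and the proofs inspect the two vectors to decide which components to modify next.

What does it cost to make this decision before seeing the vectors? We look for a single sequence of pairs of components that, with suitable coefficients, witnesses every majorization between nonnegative, nonincreasing vectors of length $n$. This question separates the classical transforms from the triangular ones. The shortest such sequences have the following lengths.
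\begin{center}
\begin{tabular}{lll}
\hline
Allowed steps & Length & \\
\hline
$\bA$-transforms, or $\bB$-transforms & $n-1$ & Theorem~\ref{th:AB}\\
$\bT$-transforms & $\Theta(n\log\log n)$ & Theorem~\ref{th:main}\\
steps that are both $\bT$- and $\bB$-transforms & $\Theta(n\log n)$ & Theorem~\ref{th:forward}\\
\hline
\end{tabular}
\end{center}
The second line is our main result. The best earlier bound for it that we know is $O(n\log n)$, which follows from the work of Goemans \cite{Go} and of Kaibel and Pashkovich \cite{KP} on permutahedra. We know of no earlier superlinear lower bound for nonincreasing vectors. Fixed sequences of pairs have also been studied for the purpose of permuting objects, see \cite{Wa,GJRS}.

Section~\ref{sec:pre} contains the definitions and the known results that we use. Section~\ref{sec:tri} deals with triangular transforms, and Section~\ref{sec:T} with $\bT$-transforms. Section~\ref{sec:app} gives the application to matrices with prescribed spectrum and diagonal.

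\section{Preliminaries}\label{sec:pre}

Vectors are rows, and logarithms are to base $2$. A vector $\x\in\R^n$ is \emph{ordered} if $x_1\ge\dots\ge x_n$. Indices are also called \emph{positions}, an \emph{interval} is a set of consecutive positions, and $\x_S$ is the restriction of $\x$ to a set $S$ of positions. We write $(a)^+=\max\{a,0\}$.

\begin{definition}
For ordered $\x,\y\in\R^n$, we write $\x\prec\y$ if
\[
\sum_{i=1}^k x_i\le\sum_{i=1}^k y_i,\qquad k=1,\dots,n,
\]
with equality for $k=n$. For arbitrary vectors, $\x\prec\y$ means that this holds for their ordered rearrangements.
\end{definition}

\begin{definition}
A \emph{transfer} of $\delta$ on the pair $(i,j)$, $i<j$, replaces the components $z_i,z_j$ of a vector $\z$ by $z_i-\delta$ and $z_j+\delta$. Given a coefficient $\lambda\in[0,1]$, the transfer is
\begin{itemize}
\item a $\bT$-\emph{transform} if $\delta=\lambda(z_i-z_j)$;
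\item an $\bA$-\emph{transform} if $\delta=-\lambda z_j$;
\item a $\bB$-\emph{transform} if $\delta=\lambda z_i$.
\end{itemize}
A $\bT$-transform with $\delta\ge0$ is called \emph{forward}.
\end{definition}

A transform with $\lambda=0$ is \emph{idle}, and a $\bT$-transform with $\lambda=1$ is a \emph{swap}. On nonnegative vectors, the forward $\bT$-transforms are exactly the transfers that are both $\bT$- and $\bB$-transforms.

We use the following classical facts \cite{MOA}. The relation $\x\prec\y$ holds if, and only if, $\x$ can be reached from $\y$ by finitely many $\bT$-transforms. By Rado's theorem, it is also equivalent to $\x$ being a convex combination of rearrangements of $\y$. The next criterion is standard as well.

\begin{lemma}\label{lem:cross}
Let $\x$ be ordered, and let $\z$ be any vector with the same sum. If no negative component of $\z-\x$ precedes a positive one, then $\x\prec\z$.
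\end{lemma}
\begin{proof}
The partial sums of $\z-\x$ first rise and then fall to $0$, so they are nonnegative. Ordering $\z$ can only increase its partial sums.
\end{proof}

\begin{definition}
A \emph{schedule} of \emph{size} $s$ is a sequence of pairs $(i_1,j_1),\dots,(i_s,j_s)$ of positions, with $i_r<j_r$. Its \emph{depth} is the least number of consecutive blocks, called \emph{rounds}, into which it can be cut so that the pairs in each block are disjoint.

A schedule is $\bT$-\emph{universal} if, for all ordered $\x,\y\in\R^n_+$ with $\x\prec\y$, there are $\bT$-transforms on its pairs whose successive application takes $\y$ to $\x$. Universality for $\bB$-transforms and for forward $\bT$-transforms is defined in the same way. For $\bA$-transforms, we ask that $\x$ be taken to $\y$. The least sizes of universal schedules are denoted by $s_T(n)$, $s_B(n)$, $s_F(n)$ and $s_A(n)$, respectively.
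\end{definition}

The intermediate vectors need not be ordered, and they are never reordered for free. When schedules on disjoint sets of positions are run side by side, we merge their rounds.

The following result is due to Goemans \cite{Go} for $\y=(n,\dots,1)$, and to Kaibel and Pashkovich \cite[Proposition 5]{KP} in general. They state it in polyhedral language, so we recall the argument.

\begin{theorem}[\cite{Go,KP}]\label{th:sorting}
For each $m\ge2$, there is a schedule of size $O(m\log m)$ and depth $O(\log m)$ that takes every ordered $\y\in\R^m$ to every $\x\prec\y$ by forward $\bT$-transforms.
\end{theorem}
\begin{proof}
Ajtai, Koml\'os and Szemer\'edi \cite{AKS} constructed sorting networks of this size and depth. We may assume that each comparator puts the larger value in the smaller position \cite[Section 5.3.4]{Kn}. Run the pairs of the network in reverse order, starting from $\y$, and require $0\le\delta\le z_i-z_j$ at each step. These constraints are linear in the transferred amounts, so the reachable vectors form a convex set. This set contains every rearrangement of $\y$, since we can undo the sorting of that rearrangement. Rado's theorem completes the proof.
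\end{proof}

We denote by $\cG$ the sorting network followed by its reverse, on whatever set of $m$ positions is specified. It has size $O(m\log m)$ and depth $O(\log m)$. By Theorem~\ref{th:sorting}, it takes \emph{any} $\bu$ to \emph{any} $\bv\prec\bu$ by $\bT$-transforms. It can also realize any permutation of the positions by swaps and idle steps.

For targets that are not ordered, the size $O(m\log m)$ cannot be improved. Indeed, let $\y$ have distinct components. A $\bT$-transform on two distinct values lowers the sum of squares unless it is idle or a swap. Hence a schedule of size $s$ reaches at most $2^s$ rearrangements of $\y$, and we need $s\ge\log m!$.

\section{Majorization by prescribed triangular transforms}\label{sec:tri}

A triangular transform can pile up an arbitrary amount in one position. This makes the question easy for $\bA$- and $\bB$-transforms. The next observation is elementary, and we record it for comparison.

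\begin{theorem}\label{th:AB}
For every $n$, we have $s_A(n)=s_B(n)=n-1$.
\end{theorem}
\begin{proof}
Let $\delta_k=\sum_{i\le k}(y_i-x_i)\ge0$. For $k=1,\dots,n-1$, transfer $\delta_k$ on the pair $(k,k+1)$. Just before this step, position $k$ holds $y_k+\delta_{k-1}=x_k+\delta_k$. Thus the step is a $\bB$-transform, and it leaves $x_k$ in position $k$. Just after the step, position $k+1$ holds $y_{k+1}+\delta_k\ge\delta_k$, so the step can be undone by an $\bA$-transform. This proves both upper bounds.

To pass between $(n,0,\dots,0)$ and $(1,\dots,1)$, the pairs of a schedule must form a connected graph on the $n$ positions. Hence there are at least $n-1$ of them.
\end{proof}

\begin{example}
For $\y=(1,1,0,0)$ and $\x=(\frac12,\frac12,\frac12,\frac12)$, the above schedule gives
\[
(1,1,0,0)\to(\tfrac12,\tfrac32,0,0)\to(\tfrac12,\tfrac12,1,0)\to(\tfrac12,\tfrac12,\tfrac12,\tfrac12).
\]
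The first step is not a $\bT$-transform, since it creates a component larger than $1$.
\end{example}

If we forbid such steps, versions of this example at different scales need different pairs.

\begin{theorem}\label{th:forward}
We have $s_F(n)=\Theta(n\log n)$.
\end{theorem}
\begin{proof}
The upper bound is Theorem~\ref{th:sorting}. For the lower bound, let $m$ be the largest power of two with $m\le n$. Consider an interval $I=\{q2^t+1,\dots,(q+1)2^t\}\subseteq\{1,\dots,m\}$ with $t\ge1$, and let $I'$ and $I''$ be its first and second halves. Let $\y$ equal $1$ up to the end of $I'$, and $0$ afterwards. Let $\x$ equal $1/2$ on $I$, and agree with $\y$ elsewhere. Both vectors are ordered, and $\x\prec\y$.

A forward transfer of $\delta$ on $(i,j)$ lowers the partial sums of indices $i,\dots,j-1$ by $\delta$, and it raises none. The partial sums of $\x$ and $\y$ agree just before $I$ and at the end of $I$. Therefore, every nonzero transfer across the middle of $I$ uses a pair in $I'\times I''$. These transfers must add up to $|I|/4$. Each is at most $1$, because all components stay in $[0,1]$. So a universal schedule has at least $|I|/4$ steps with pairs in $I'\times I''$.

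The sets $I'\times I''$ are disjoint for different $I$. Summing over $I$, we get $s_F(n)\ge(m/4)\log m$.
\end{proof}

\section{Majorization by prescribed $\bT$-transforms}\label{sec:T}

General $\bT$-transforms can move components to other positions, mix them there, and bring them back. The same pairs can then be used for different scales. We show that this reduces the factor $\log n$ to $\log\log n$, and no further.

\begin{theorem}\label{th:main}
There are $\bT$-universal schedules of size $O(n\log\log n)$ and depth $O(\log n)$. Conversely, every $\bT$-universal schedule has size at least $(\frac14-o(1))\,n\log\log n$ and depth at least $\log n$.
\end{theorem}

Since $\bT$-transforms commute with the addition of a constant vector, a $\bT$-universal schedule also works for ordered vectors with negative components.

We begin with the lower bound on the size. The upper bound is then obtained in three steps.
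\begin{enumerate}
\item[(1)] We factor $\x\prec\y$ as $\x\prec\z\prec\y$, so that each factor splits into intervals on which it has a simple shape (Lemma~\ref{lem:factor}).
\item[(2)] We show that a few transfers split each long interval into independent problems on short arithmetic progressions (Lemma~\ref{lem:classes}).
\item[(3)] We build fixed schedules for the short intervals, the few transfers, and the progressions (Lemmas~\ref{lem:windows}--\ref{lem:prog}).
\end{enumerate}

The lower bound is stated in a form that will also serve in Section~\ref{sec:app}. We say that a matrix $\bP$ \emph{follows} the schedule $(i_1,j_1),\dots,(i_s,j_s)$ if there are doubly stochastic matrices
\[
\bI=\bP^0,\ \bP^1,\ \dots,\ \bP^s=\bP
\]
such that $\bP^r$ and $\bP^{r-1}$ agree outside the columns $i_r$ and $j_r$. Here superscripts are indices, not powers. The matrix of any sequence of $\bT$-transforms on the schedule follows it.

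The proof averages over several tasks, as in the bound of Pippenger and Valiant for shifting graphs \cite{PV}. It uses an entropic potential, in the spirit of Ailon \cite{Ai}.

\begin{lemma}\label{lem:lower}
Let $n\ge4$, and fix a schedule of size $s$. Suppose that for all ordered $\x\prec\y$ in $\R^n_+$ there is a matrix $\bP$ that follows the schedule and satisfies $\x=\y\bP$. Then
\[
s\ge\frac{n-\sqrt n}{4}\,\log\left\lfloor\frac{\log n}{2}\right\rfloor .
\]
\end{lemma}
\begin{proof}
Let $\bW^r$ be the matrix of the first $r$ $\bT$-transforms of the schedule, all taken with $\lambda=1/2$. The matrix $\bW=\bW^s$ is doubly stochastic and does not depend on $\x$ and $\y$. For a matrix $\bP$ that follows the schedule, put
\[
\Phi_r=\sum_{k,j}P^r_{kj}\log\frac1{W^r_{kj}},
\]
with the convention $0\cdot\infty=0$. Then $\Phi_0=0$. If step $r$ uses the pair $(i,j)$, then in every row $k$
\[
P^r_{ki}+P^r_{kj}=P^{r-1}_{ki}+P^{r-1}_{kj},
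\qquad
W^r_{ki}=W^r_{kj}\ge\tfrac12\max\{W^{r-1}_{ki},W^{r-1}_{kj}\}.
\]
Hence $\Phi_r\le\Phi_{r-1}+\sum_k(P^{r-1}_{ki}+P^{r-1}_{kj})=\Phi_{r-1}+2$, and so
\begin{equation}\label{eq:potential}
\sum_{k,j}P_{kj}\log\frac1{W_{kj}}\le2s .
\end{equation}

Let $\tau=\lfloor(\log n)/2\rfloor$, and let $m>n-\sqrt n$ be the largest multiple of $2^\tau$ not exceeding $n$. Fix $t\in\{1,\dots,\tau\}$, and cut $\{1,\dots,m\}$ into consecutive blocks of length $2^t$. On the $q$-th block, let $\x$ equal $3(n-q)$. Let $\y$ equal $3(n-q)+1$ on the first half of that block, and $3(n-q)-1$ on the second half. After position $m$, let both vectors vanish. They are ordered and nonnegative, and $\x\prec\y$. Let $\bP$ be a matrix given by the hypothesis.

We claim that $\bP$ is block diagonal. Let $b<n$ be the last position of a block, and put $\rho_k=\sum_{j\le b}P_{kj}\in[0,1]$. We have $\sum_k\rho_k=b$ and
\[
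\sum_k\rho_ky_k=\sum_{j\le b}x_j=\sum_{k\le b}y_k .
\]
Since $y_b>y_{b+1}$, this forces $\rho_k=1$ for $k\le b$ and $\rho_k=0$ for $k>b$. The claim follows.

For $j\le m$, the equation $x_j=\sum_ky_kP_{kj}$ now shows that column $j$ of $\bP$ has weight $1/2$ on each half of the block of $j$. Let $D_t(j)$ be the half that does not contain $j$, and let $\omega_t(j)=\sum_{k\in D_t(j)}W_{kj}$. All terms in (\ref{eq:potential}) are nonnegative, and $W_{kj}\le\omega_t(j)$ for $k\in D_t(j)$. Thus
\begin{equation}\label{eq:scale}
2s\ge\frac12\sum_{j=1}^m\log\frac1{\omega_t(j)},\qquad t=1,\dots,\tau .
\end{equation}
For fixed $j$, the sets $D_1(j),\dots,D_\tau(j)$ are disjoint, so $\sum_t\omega_t(j)\le1$. Averaging (\ref{eq:scale}) over $t$ and applying Jensen's inequality, we obtain $2s\ge(m/2)\log\tau$.
\end{proof}

We turn to step (1) of the upper bound. A sequence is \emph{unimodal} if it is first nondecreasing and then nonincreasing. Monotone sequences are included.

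\begin{definition}
A pair of vectors $(\bu,\bv)$ is \emph{simple} on an interval $I$ if $\bv_I$ is ordered, $\sum_{k\in I}(u_k-v_k)=0$, and $I$ splits into an initial part $I^+$ and a final part $I^-$, possibly empty, such that
\begin{itemize}
\item $u_k\ge v_k$ on $I^+$, and $u_k\le v_k$ on $I^-$;
\item the sequence $|u_k-v_k|$ is unimodal on $I^+$, and unimodal on $I^-$.
\end{itemize}
\end{definition}

In this case $\bv_I\prec\bu_I$, by Lemma~\ref{lem:cross}. To factor a majorization into simple pieces, we draw a polygon between the graphs of the partial sums of $\x$ and $\y$. This is a discrete form of the greedy construction for nested convex polygons \cite{ABOSY}. Similar decompositions into intervals appear in the study of extreme points of majorization sets \cite{KMS}.

\begin{lemma}\label{lem:factor}
Let $\x\prec\y$ be ordered. There are an ordered vector $\z$ and two partitions of $\{1,\dots,n\}$ into intervals such that $(\y,\z)$ is simple on each interval of the first, and $(\z,\x)$ is simple on each interval of the second.
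\end{lemma}
\begin{proof}
Let $X_k$ and $Y_k$, $0\le k\le n$, be the partial sums of $\x$ and $\y$. Both sequences are concave, and $X_k\le Y_k$, with equality at $0$ and $n$. Put $a_0=0$. Given $a_{r-1}<n$, define
\[
\sigma_r=\max_{k>a_{r-1}}\frac{X_k-Y_{a_{r-1}}}{k-a_{r-1}},
\qquad
\varphi_r(k)=Y_{a_{r-1}}+\sigma_r(k-a_{r-1}).
\]
Let $b_r$ be an index attaining the maximum. Let $a_r$ be the least $k\ge b_r$ with $\varphi_r(k)\ge Y_k$. It exists because $\varphi_r(n)\ge X_n=Y_n$. The process ends with $a_p=n$ for some $p$. We have
\begin{align}
X_k&\le\varphi_r(k)&&\text{for }a_{r-1}\le k\le n,\text{ with equality at }k=b_r,\label{eq:above}\\
\varphi_r(k)&\le Y_k&&\text{for }a_{r-1}\le k<a_r.\label{eq:below}
\end{align}
Inequality (\ref{eq:below}) follows from concavity when $k\le b_r$, since it holds at $a_{r-1}$ and at $b_r$. For larger $k$ it follows from the choice of $a_r$.

Define $Z_k=\varphi_r(k)$ for $a_{r-1}\le k<a_r$, and $Z_n=Y_n$. Let $z_k=Z_k-Z_{k-1}$. By construction, $Z_{a_r}=Y_{a_r}$ for every $r$. We also have
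\begin{equation}\label{eq:touch}
Z_{b_r}=\varphi_r(b_r)=X_{b_r}.
\end{equation}
This is clear if $b_r<a_r$. If $b_r=a_r$, it follows from $Y_{b_r}\le\varphi_r(b_r)=X_{b_r}\le Y_{b_r}$.

Let us check that $\z$ is ordered. We have $z_k=\sigma_r$ for $a_{r-1}<k<a_r$. For $a=a_r$ we have $z_a=Y_a-\varphi_r(a-1)$, so (\ref{eq:below}) and the choice of $a_r$ give
\begin{equation}\label{eq:last}
y_a\le z_a\le\sigma_r .
\end{equation}
If $a<n$, then $X_k\le Y_k\le Y_a+y_{a+1}(k-a)$ for all $k>a$. Hence $\sigma_{r+1}\le y_{a+1}\le y_a\le z_a$, as required.

The first partition consists of the intervals $\{a_{r-1}+1,\dots,a_r\}$. On such an interval, $\y-\z$ has sum zero. It is nonincreasing before the last position, and it is nonpositive at the last position by (\ref{eq:last}). So $(\y,\z)$ is simple there, with $I^+$ consisting of the positions $k<a_r$ of the interval for which $y_k\ge\sigma_r$.

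The second partition is obtained by cutting after $b_1,\dots,b_p$. By (\ref{eq:touch}), $\z-\x$ has sum zero on each of its intervals. From (\ref{eq:above}) we get $x_{b_r}\ge\sigma_r$, and also $\sigma_r\ge x_{b_r+1}$ if $b_r<n$. It follows that
\begin{itemize}
\item for $b_r<k<a_r$, the sequence $z_k-x_k=\sigma_r-x_k$ is nonnegative and nondecreasing;
\item for $a_r<k\le b_{r+1}$, the sequence $z_k-x_k=\sigma_{r+1}-x_k$ is nonpositive and nondecreasing.
\end{itemize}
Each interval of the partition consists of a run of the first kind, a position $a_r$, and a run of the second kind. Any of the three may be missing. Assign $a_r$ to $I^+$ or $I^-$ according to the sign of $z_{a_r}-x_{a_r}$. Adding one term next to the largest end of a monotone sequence gives a unimodal sequence. Thus $(\z,\x)$ is simple on the interval.
\end{proof}

\begin{example}
Let $\y=(10,6,5,1)$ and $\x=(8,7,4,3)$. The difference $\y-\x=(2,-1,1,-2)$ changes sign three times, and its partial sums vanish only at the end. The construction gives $\sigma_1=8$, $b_1=1$, $a_1=2$ and $\sigma_2=3$. With the choice $b_2=3$ we get $a_2=4$ and $\z=(8,8,3,3)$. The two partitions are
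\[
\y-\z=(2,-2\mid 2,-2),\qquad \z-\x=(0\mid 1,-1\mid 0).
\]
\end{example}

Step (2) rests on the fact that a unimodal sequence is spread almost evenly over the residue classes of its indices.

\begin{lemma}\label{lem:classes}
Let $(\bu,\bv)$ be simple on an interval $I$, and let $w\ge1$ be an integer. At most $3w$ $\bT$-transforms inside $I$ turn $\bu$ into a vector $\bu'$ such that $\bv_C\prec\bu'_C$ for every residue class $C$ of $I$ modulo $w$.
\end{lemma}
\begin{proof}
Let $(p_k)$ be nonnegative and unimodal on an interval $J$. We first find $E\subseteq J$ with $|E|\le w$ such that, for every residue class $C$,
\begin{equation}\label{eq:even}
\sum_{k\in(C\cap J)\setminus E}p_k\le\frac1w\sum_{k\in J}p_k .
\end{equation}
If $|J|\le w$, take $E=J$. Otherwise, let $E$ consist of $w$ consecutive positions that carry $w$ largest values. For $h\ge0$, the set $J_h=\{k\in J:p_k>h\}$ is an interval, and it either lies in $E$ or contains $E$. In the second case, $C$ meets $J_h$ in at most $\lceil|J_h|/w\rceil$ positions, one of which is in $E$. In both cases $|(C\cap J_h)\setminus E|\le|J_h|/w$. Integrating over $h$ gives (\ref{eq:even}).

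Apply this to $|u_k-v_k|$ on $I^+$ and on $I^-$, and call the resulting sets $E^+$ and $E^-$. We refer to $C\setminus(E^+\cup E^-)$ as a \emph{reduced class}. Let $p(C)$ and $q(C)$ be the sums of $|u_k-v_k|$ over its positions in $I^+$ and in $I^-$, respectively. By (\ref{eq:even}), both are at most
\[
\mu=\frac1w\sum_{k\in I^+}(u_k-v_k)=\frac1w\sum_{k\in I^-}(v_k-u_k).
\]
Summing over the $w$ classes, some of which may be empty, we get
\begin{align}
\sum_C\bigl(q(C)-p(C)\bigr)^+&\le\sum_C\bigl(\mu-p(C)\bigr)=\sum_{k\in E^+}(u_k-v_k),\label{eq:supply}\\
\sum_C\bigl(p(C)-q(C)\bigr)^+&\le\sum_C\bigl(\mu-q(C)\bigr)=\sum_{k\in E^-}(v_k-u_k).\label{eq:demand}
\end{align}

We now modify a vector $\z$, initially equal to $\bu$, in three phases. The \emph{balance} of a set of positions is the sum of $z_k-v_k$ over it.

\emph{Phase 1.} Suppose that a reduced class has balance $-\gamma<0$. Let $j$ be its first position with $z_j<v_j$. The components of this class have never been decreased, so $j\in I^-$. Choose $i\in E^+$ with $z_i>v_i$, and transfer $\delta=\min\{z_i-v_i,\gamma\}$ from $i$ to $j$. Such an $i$ exists by (\ref{eq:supply}), because each transfer lowers the total deficit of the reduced classes and the balance of $E^+$ by the same amount. Since $i<j$, we have
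\[
z_i-\delta\ge v_i\ge v_j>z_j,
\]
so the transfer is a $\bT$-transform. Repeat until no reduced class has negative balance.

\emph{Phase 2.} Suppose that a reduced class has balance $\gamma>0$. Let $i$ be its last position with $z_i>v_i$. The components of this class have never been increased, so $i\in I^+$. By (\ref{eq:demand}), there is $j\in E^-$ with $z_j<v_j$. Transfer $\delta=\min\{v_j-z_j,\gamma\}$ from $i$ to $j$. This is a $\bT$-transform, since $z_j+\delta\le v_j\le v_i<z_i$. Repeat until all reduced classes have balance zero.

\emph{Phase 3.} Now $z_k\ge v_k$ on $E^+$, $z_k\le v_k$ on $E^-$, and $E^+\cup E^-$ has balance zero. While there are $i\in E^+$ and $j\in E^-$ with nonzero balances, transfer $\min\{z_i-v_i,v_j-z_j\}$ from $i$ to $j$. This is a $\bT$-transform, as in Phase 1.

Each transfer brings to zero the balance of a reduced class or of a position of $E^+\cup E^-$, and that class or position is never used again. Hence there are at most $3w$ transfers. Let $\bu'$ be the final vector. It agrees with $\bv$ on $E^+\cup E^-$.

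Initially, within a reduced class, no negative component of $\z-\bv$ precedes a positive one. We only ever changed the first negative component or the last positive one, and such changes preserve this property. Lemma~\ref{lem:cross} now gives $\bv_C\prec\bu'_C$ for every class $C$.
\end{proof}

The intervals and transfers found so far depend on the vectors. In step (3) we carry them out on fixed schedules.

\begin{definition}
Let $\cF$ be a family of disjoint sets of positions. A schedule \emph{serves} $\cF$ if it takes $\bu$ to $\bv$ by $\bT$-transforms whenever $\bv_F\prec\bu_F$ for all $F\in\cF$, and $\bv$ agrees with $\bu$ outside these sets. The vectors need not be ordered.
\end{definition}

We use three immediate properties of this notion.
\begin{itemize}
\item A schedule that serves $\cF$ also serves every family of disjoint sets, each contained in a member of $\cF$.
\item If two schedules serve two families, and all the sets involved are disjoint, then their concatenation serves the union of the families.
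\item Suppose that $\Sigma$ can realize a permutation $\pi$ of the positions by swaps and idle steps, and that $\Sigma'$ serves $\pi(\cF)$. Then $\Sigma$, followed by $\Sigma'$ and by the reverse of $\Sigma$, serves $\cF$.
\end{itemize}

\begin{lemma}\label{lem:windows}
For $m,\ell\ge2$, there is a schedule on $m$ positions, of size $O(m\log\ell)$ and depth $O(\log\ell)$, that serves every family of disjoint intervals of length at most $\ell$.
\end{lemma}
\begin{proof}
Cut the positions after each even multiple of $\ell$, and run $\cG$ on every piece. Then do the same with cuts after the odd multiples of $\ell$. An interval of length at most $\ell$ lies within one piece in at least one of the two stages.
\end{proof}

For the rest of the construction, $n$ is sufficiently large and
\[
L=\lceil\log n\rceil .
\]
The next lemma uses Pinsker's concentrators \cite{Pi}. We include the usual counting argument for their existence.

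\begin{lemma}\label{lem:sparse}
There is a schedule of size $O(n\log L)$ and depth $O(L)$ that serves $\{S\}$ for every set $S$ of at most $n/L$ positions.
\end{lemma}
\begin{proof}
For every $m$, there is a bipartite graph with $6m$ left vertices, $m$ right vertices and maximum degree at most $18$, in which any set of at most $m/100$ left vertices can be matched into the right side. To see this, take the union of three independent, uniformly random $6$-to-$1$ maps from left to right. One such map sends $a$ given left vertices into $a$ given right vertices with probability at most $(a/m)^a$. So Hall's condition fails for some set of at most $m/100$ left vertices with probability at most
\[
\sum_{1\le a\le m/100}\binom{6m}{a}\binom ma\Bigl(\frac am\Bigr)^{3a}
\le\sum_{1\le a\le m/100}\Bigl(\frac{6e^2a}{m}\Bigr)^a
\le\sum_{a\ge1}0.45^a<1 .
\]
The edges of such a graph split into $18$ matchings. Thus they form a schedule of depth at most $18$.

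Put $m_0=100\lfloor n/L\rfloor$, and let $J=O(\log L)$ be the least integer with $6^Jm_0\ge n$. Reserve disjoint sets $V_0,\dots,V_J$ and $Q_0$ of $m_0$ positions each. This is possible for large $n$. Divide the other positions into sets $Q_1,\dots,Q_p$, where $p\le J$ and $|Q_j|=6^jm_0$, except that $Q_p$ may be smaller. Place one of the above graphs between $Q_j$, on the left, and $Q_{j-1}$, on the right. For $j=p$, delete any unused left vertices.

Mark the components that start in $S$. First use $\cG$ on $V_0\cup\dots\cup V_J\cup Q_0$ to move the marked components of this set into $V_0$. Then, for $j=1,\dots,p$, move the marked components of $Q_j$ along
\[
Q_j\to Q_{j-1}\to\dots\to Q_0\to V_j .
\]
The last arrow uses a fixed perfect matching. Each other arrow swaps along a matching of the corresponding graph, which exists because $|S|\le m_0/100$. By induction, the set receiving the marked components holds no marked component at that moment. So after stage $j$ there are no marked components in $Q_0,\dots,Q_j$.

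At the end, all marked components lie in $V_0\cup\dots\cup V_J$. Run $\cG$ on this set, and then reverse all the preceding moves.

The copies of $\cG$ act on $O((n/L)\log L)$ positions, so they have size $O(n\log L)$ and depth $O(L)$. Stage $j$ has size $O(6^jm_0)$ and depth $O(j)$. Together, the stages have size $O(n)$ and depth $O(J^2)=O(L)$.
\end{proof}

Let $K$ be the power of two with $L^{10}\le K<2L^{10}$. An interval $I$ is \emph{long} if $|I|\ge K^2$. For a long interval, let $w(I)$ be the largest power of two such that
\begin{equation}\label{eq:w}
6\,w(I)\le|I|/L .
\end{equation}
The \emph{classes} of $I$ are its residue classes modulo $w(I)$. Each has at most $12L$ elements. Since $K\ge6L$, we can write $w(I)=K2^t$ with $0\le t<L$. We call $t$ the \emph{type} of $I$ and of its classes.

Treating the $L$ types one after another would cost order $nL$ or more. Instead, we arrange the positions in $K$ columns, each of which can be set to handle any one type. Each type then receives a number of columns proportional to its frequency. Two known ideas enter the proof. Random shifts spread every set evenly, as in the theorem of Alon and Roichman \cite{AR}. Perfect shuffles turn differences $2^t$ into differences $1$, as in \cite{St}.

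\begin{lemma}\label{lem:prog}
There is a schedule of size $O(n\log L)$ and depth $O(L)$ that, for every family of disjoint long intervals, serves the family of all their classes.
\end{lemma}
\begin{proof}
In this proof, positions are numbered $0,\dots,n-1$. Let $N$ be the largest odd integer with $NK\le n$. Fix $\beta_0,\dots,\beta_{K-1}\in\mathbb Z_N$ such that
\begin{equation}\label{eq:bias}
\Bigl|\sum_{c=0}^{K-1}e^{2\pi\mathrm i\,\xi\beta_c/N}\Bigr|\le\frac K{L^4}
\qquad\text{for all }\xi\in\mathbb Z_N\setminus\{0\}.
\end{equation}
Such a choice exists. Indeed, for independent uniform $\beta_c$, Hoeffding's inequality applied to the real and imaginary parts bounds the probability of failure by $4N\exp(-K/(8L^8))\le4N\exp(-L^2/8)<1$.

Write a position smaller than $NK$ as $qK+c$, with $0\le q<N$ and $0\le c<K$. We call $q$ its \emph{row}, $c$ its \emph{column}, and $q+\beta_c\in\mathbb Z_N$ its \emph{hub}. Each hub contains exactly one position of each column. The schedule has five parts.
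\begin{enumerate}
\item[(a)] Run $\cG$ on each hub.
\item[(b)] In each column, and for each integer $\nu\ge0$ with $2^\nu<L$, run two rounds that can either stay idle or move the component in hub $h$ to hub $2^{-2^\nu}h$, for all $h\in\mathbb Z_N$. This map is a permutation because $N$ is odd. Two rounds of swaps realize it because every permutation is a product of two involutions.
\item[(c)] In each column, list the positions by their hubs $0,\dots,N-1$, and run the schedule of Lemma~\ref{lem:windows} with $\ell=12L$.
\item[(d)] Run the reverse of (b), and then the reverse of (a).
\item[(e)] Run the schedule of Lemma~\ref{lem:sparse}.
\end{enumerate}
Since $\log K=O(\log L)$, parts (a)--(d) have size $O(n\log L)$ and depth $O(\log L)$. The whole schedule therefore has the stated size and depth.

\smallskip
Now fix a family of disjoint long intervals. We set aside some classes, which will be served by (e). First we set aside every class that contains a position at least $NK$, or meets hub $0$, or meets a row not wholly contained in the interval of that class. There are at most $n/K^2$ intervals, and each meets at most two rows partially. So this accounts for at most $3K+2n/K$ classes.

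Let $U_t\subseteq\mathbb Z_N$ be the set of rows wholly contained in an interval of type $t$. These sets are disjoint, so the numbers
\[
K_t=\lfloor K|U_t|/N\rfloor
\]
satisfy $\sum_tK_t\le K$. The number of remaining classes of type $t$ that meet hub $h$ is at most
\[
f_t(h)=\sum_{c=0}^{K-1}\mathbf 1_{U_t}(h-\beta_c).
\]
The mean of $f_t$ is $K|U_t|/N$. By (\ref{eq:bias}), its other Fourier coefficients are at most $K/L^4$ times those of $\mathbf 1_{U_t}$ in absolute value. Parseval's identity gives
\[
\sum_h\Bigl(f_t(h)-\frac{K|U_t|}N\Bigr)^2\le\frac{K^2}{L^8}\,|U_t|\le\frac{K^2N}{L^8}.
\]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:overload}
\sum_h\bigl(f_t(h)-K_t\bigr)^+\le\frac{KN}{L^4}+N\le\frac n{L^4}+\frac nK .
\end{equation}
As long as some hub meets more than $K_t$ remaining classes of type $t$, set one of them aside. Each removal lowers the total excess over $K_t$, summed over the hubs, by at least one. So (\ref{eq:overload}) bounds the number of removals of type $t$. Altogether, the number of classes set aside is at most
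\[
3K+\frac{2n}K+L\Bigl(\frac n{L^4}+\frac nK\Bigr)=O\Bigl(\frac n{L^3}\Bigr).
\]
They contain $O(n/L^2)$ positions, which is at most $n/L$ for large $n$. Hence (e) serves them.

\smallskip
We show that (a)--(d) serve the remaining classes. A class of type $t$ is a progression with difference $K2^t$. It therefore lies in one column, and its hubs have the form $h,\ h+2^t,\ h+2\cdot2^t,\dots$. These hubs are distinct and nonzero. After multiplication by $2^{-t}$ they form an interval of $\{1,\dots,N-1\}$ of length at most $12L$, which we call the \emph{image} of the class.

Each point belongs to the images of at most $K_t$ classes of type $t$. Color these classes greedily, in the order of the left endpoints of their images. This uses at most $K_t$ colors, and classes of the same color have disjoint images. Since $\sum_tK_t\le K$, we can assign a different column to each pair consisting of a type and a color.

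In (a), move each component of a remaining class, within its hub, to the column assigned to that class. No two components compete for a position, because classes assigned to the same column have no hub in common. Complete these moves arbitrarily to a permutation of each hub. In (b), in a column assigned to type $t$, activate the values $\nu$ that occur in the binary expansion $t=\sum2^\nu$. This multiplies the hubs by $2^{-t}$.

Each remaining class now occupies its image in its assigned column. These are disjoint intervals of length at most $12L$, so (c) serves them. Part (d) undoes the permutations.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
The lower bound on the size is Lemma~\ref{lem:lower}. For the depth, take $\y=(n,0,\dots,0)$ and $\x=(1,\dots,1)$. One round at most doubles the number of nonzero components, so at least $\log n$ rounds are needed.

For the upper bound we may assume that $n$ is large, since $\cG$ covers the other cases. Let $\Sigma$ be the concatenation of the schedules of Lemma~\ref{lem:sparse}, of Lemma~\ref{lem:windows} with $\ell=K^2$, and of Lemma~\ref{lem:prog}. It has size $O(n\log\log n)$ and depth $O(\log n)$.

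Suppose that $(\bu,\bv)$ is simple on each interval of some partition. We claim that $\Sigma$ takes $\bu$ to $\bv$. Apply Lemma~\ref{lem:classes} to each long interval $I$ of the partition, with $w=w(I)$, and call the resulting vector $\bu'$. By (\ref{eq:w}), the transfers involve a set $S$ of at most $n/L$ positions in total. We have $\bu'_S\prec\bu_S$, and $\bu'$ agrees with $\bu$ outside $S$. So the first part of $\Sigma$ takes $\bu$ to $\bu'$.

On each interval $I$ that is not long, we have $\bv_I\prec\bu_I=\bu'_I$. The second part of $\Sigma$ turns $\bu'_I$ into $\bv_I$ on all these intervals. On each class $C$ of a long interval, we have $\bv_C\prec\bu'_C$. The third part turns $\bu'_C$ into $\bv_C$ on all these classes. This proves the claim.

Now let $\x\prec\y$ be ordered, and let $\z$ be given by Lemma~\ref{lem:factor}. One copy of $\Sigma$ takes $\y$ to $\z$, and a second copy takes $\z$ to $\x$.
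\end{proof}

The upper bounds can be collected as a list of equivalent conditions.

\begin{theorem}
There are schedules $\Sigma_n$, of size $O(n\log\log n)$ and depth $O(\log n)$, such that for all ordered $\x,\y\in\R^n_+$ the following are equivalent:
\begin{enumerate}
\item[(1)] $\x\prec\y$;
\item[(2)] $\bB$-transforms on the pairs $(1,2),(2,3),\dots,(n-1,n)$ take $\y$ to $\x$;
\item[(3)] $\bA$-transforms on the pairs $(n-1,n),\dots,(2,3),(1,2)$ take $\x$ to $\y$;
\item[(4)] $\bT$-transforms on the pairs of $\Sigma_n$ take $\y$ to $\x$.
\end{enumerate}
\end{theorem}
\begin{proof}
Condition (1) implies the others by the proofs of Theorems~\ref{th:AB} and \ref{th:main}. Conversely, all transfers preserve the total sum, $\bB$-transforms never raise a partial sum, and $\bA$-transforms never lower one. So (2) and (3) each imply (1). That (4) implies (1) is classical.
\end{proof}

\section{Applications}\label{sec:app}

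By the Schur--Horn theorem \cite{Ho}, a real symmetric matrix with eigenvalues $\y$ and diagonal $\x$ exists exactly when $\x\prec\y$. The algorithms in \cite{CL,DHST} construct such a matrix with at most $n-1$ plane rotations, whose planes are chosen after inspecting $\x$ and $\y$. If the rotations are carried out by a fixed circuit, only their angles can depend on the data. Our results determine the order of the size of such a circuit, for ordered data.

Let $g(n)$ be the least size of a schedule $(i_1,j_1),\dots,(i_s,j_s)$ with the following property. For all ordered $\x,\y\in\R^n$ with $\x\prec\y$, there are rotations $\bR_r$ in the coordinate planes $(i_r,j_r)$ such that
\[
\bQ^{\mathsf T}\diag(\y)\,\bQ,\qquad\text{where }\bQ=\bR_1\cdots\bR_s,
\]
has diagonal $\x$. The effect of a rotation on the diagonal depends on the off-diagonal entries, and it need not be a $\bT$-transform. This extra freedom does not change the order of magnitude.

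\begin{theorem}\label{th:horn}
We have
\[
\bigl(\tfrac14-o(1)\bigr)\,n\log\log n\le g(n)\le s_T(n)=O(n\log\log n).
\]
Size $O(n\log\log n)$ can be attained with depth $O(\log n)$. The lower bound remains valid if each $\bR_r$ may be any unitary matrix acting only on the coordinates $i_r,j_r$, with $\bQ^*$ in place of $\bQ^{\mathsf T}$.
\end{theorem}
\begin{proof}
Consider a real symmetric matrix with diagonal $\z$, and conjugate it by a rotation of angle $\theta$ in the plane $(i,j)$. The only diagonal entries that change are those in positions $i$ and $j$, and their sum is preserved. As $\theta$ goes from $0$ to $\pi/2$, the entry in position $i$ moves continuously from $z_i$ to $z_j$. Hence every $\bT$-transform of the diagonal on the pair $(i,j)$ is produced by some angle. By induction on the steps, every $\bT$-universal schedule has the required property. Theorem~\ref{th:main} gives the upper bounds.

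For the lower bound, let $\bP^r$ be the matrix of the squared absolute values of the entries of $\bR_1\cdots\bR_r$, with $\bP^0=\bI$. Each $\bP^r$ is doubly stochastic, and it agrees with $\bP^{r-1}$ outside the columns $i_r$ and $j_r$. So $\bP^s$ follows the schedule. The $j$-th diagonal entry of $\bQ^*\diag(\y)\bQ$ is $\sum_ky_k|Q_{kj}|^2$, so $\x=\y\bP^s$. Lemma~\ref{lem:lower} now applies.
\end{proof}

\section{Conclusions}

Triangular transforms and $\bT$-transforms both witness majorization in $n-1$ steps when their pairs can be chosen freely. For ordered vectors and pairs fixed in advance, the triangular transforms still need only $n-1$ steps, while $\bT$-transforms need $\Theta(n\log\log n)$. The same order holds for rotations in the Schur--Horn theorem. The saving over sorting networks requires both that the target be ordered and that transfers be allowed in both directions. If either is dropped, $\Theta(n\log n)$ $\bT$-transforms are needed.

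Our schedule relies on the sorting networks of \cite{AKS} and on two probabilistic existence arguments, and its constants are large. We have not determined the leading constant of $s_T(n)$. It would also be interesting to find a practical construction of size $o(n\log n)$.

\end{document}
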